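# A 3/2-approximation algorithm for spanning postman tours with concave traversal costs

Claude

*Autonomous unpublished manuscript*

**Abstract** The formulation of the Maximum Benefit Chinese Postman Problem by Corberán, Plana, Rodríguez-Chía and Sanchis prices the first and second traversals of an edge separately. We ask whether the ratio 3/2 of Christofides and Serdyukov survives when the second traversal is the cheaper one. We give a randomized polynomial-time 3/2-approximation algorithm for finding a cheapest closed walk that visits every vertex and traverses a given set of edges, provided that each second traversal costs between zero and the price of the first. The main tool is an algebraic algorithm for perfect matchings that pay a penalty for each set of a laminar family that they do not leave.

**Keywords** Maximum benefit Chinese postman problem · Concave costs · Approximation algorithms · Parity correction · Pfaffians

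**Mathematics Subject Classification** 90C27 · 68W25 · 05C70

## 1 Introduction

This paper gives an approximation algorithm for the following problem, which we call the Concave Spanning Postman Problem (CSPP). We are given a connected undirected graph $G=(V,E)$, a depot $1\in V$ and a possibly empty set $R\subseteq E$ of required edges. Traversing an edge $e$ exactly $k$ times costs $g_e(k)$, where $g_e$ is nondecreasing and concave and $g_e(0)=0$. We look for a cheapest closed walk that visits all the vertices and traverses all the edges in $R$.

When $R=\emptyset$, linear functions $g_e$ give the metric Traveling Salesman Problem (TSP), and functions that are constant for $k\ge1$ give the minimum spanning tree problem. In the CSPP each edge may lie anywhere between these extremes.

Prices that depend on the number of traversals are the defining feature of the Maximum Benefit Chinese Postman Problem (MBCPP) of Malandraki and Daskin [16]. Corberán et al. [4] showed that two net benefits per edge, $b_e^{odd}$ and $b_e^{even}$, are always enough. They also dropped the earlier assumption that successive benefits decrease. The CSPP is the case $b_e^{odd}\le b_e^{even}\le0$ of their model, restricted to tours that cover $V$ and $R$. It describes, for instance, a snow plow that must reach every village. The plow has to clear each road that it uses, and may then drive along it again at a lower cost.

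The MBCPP has been treated by branch-and-cut [4] and by heuristics based on spanning trees and matchings [17, 18]. We know of no published approximation ratio for concave costs. For $R=\emptyset$, combining the two classical TSP algorithms gives 5/3 (Note 1). For linear costs, the ratio 3/2 of Christofides [3] and Serdyukov [21] extends to required edges [7, 10], and it has been lowered by a very small constant [11, 13].

The closest techniques come from other routing problems. Sebő and van Zuylen [20] delete edges from a tree, correct parity and then reconnect. For the prize-collecting TSP, Alimi [1] builds a tree that accounts for three quarters of the penalties, and recovers the rest through discounts earned by the parity correction. We use both ideas. Alimi's discounts are attached to a laminar family of sets, but these sets must contain no odd vertex and must be connected by edges of reduced length zero. The cut-crossing lemma of Li [12] has no such restriction, but it concerns one cut. We need many nested sets, each with arbitrary odd vertices and lengths inside.

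Our contributions are a matching algorithm for this situation (Theorem 6) and a randomized polynomial-time 3/2-approximation algorithm for the CSPP (Theorem 9). Unlike the results in [1, 12], our bounds are relative to integer solutions and not to a linear relaxation.

Section 2 contains the formulation and a first algorithm. Section 3 is devoted to the matching problem, and Sect. 4 shows how a matching yields a tour. The approximation algorithm is given in Sect. 5, and Sect. 6 lists some open questions.

## 2 Problem formulation

Put $a_e=g_e(1)$ and $d_e=g_e(2)$. These numbers are assumed to be rational, and they satisfy

$$0\le a_e\le d_e\le 2a_e. \tag{1}$$

If an edge is traversed more than twice, two of its traversals can be dropped. Hence we can use the binary variables $x_e$ and $y_e$ of [4] for the first and second traversals of $e$. Let $\delta(S)$ be the set of edges with exactly one end in $S$. For a vector $f$ and a set or multiset $Y$, write $f(Y)=\sum_{e\in Y}f_e$. The CSPP is

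$$
\begin{aligned}
\text{Minimize}\quad&\sum_{e\in E}\big(a_ex_e+(d_e-a_e)y_e\big)\\
\text{s.t.:}\quad&(x+y)(\delta(i))\equiv0\pmod 2,&&\forall i\in V\\
&(x+y)(\delta(S))\ge2,&&\forall\,\emptyset\ne S\subseteq V\setminus\{1\}\\
&x_e=1,&&\forall e\in R\\
&x_e\ge y_e,\quad x_e,y_e\in\{0,1\},&&\forall e\in E.
\end{aligned}
$$

We call a multiset $W$ of edges a *tour* if it contains $R$ and $(V,W)$ is connected with all degrees even. An edge costs $a_e$ if it occurs once in $W$, and $d_e$ if it occurs more often. Dropping pairs of copies turns a tour into a feasible solution of no greater cost. We assume that $G$ has no loops and that $|V|\ge3$, adding pendant edges of cost zero if necessary.

For $B\subseteq E\setminus R$, define lengths

$$\ell^B_e=0\ \ (e\in B),\qquad \ell^B_e=d_e-a_e\ \ (e\in R),\qquad \ell^B_e=a_e\ \ \text{otherwise}.$$

By (1), $0\le\ell^B\le a$. For every multiset $J$ and every $Y\subseteq E\setminus R$,

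$$\operatorname{cost}(R+J+2B+2Y)\le a(R)+\ell^B(J)+d(B)+d(Y). \tag{2}$$

Indeed, an edge of $B\cup Y$ costs at most $d_e$. An edge of $R$ costs $a_e$, or $a_e+\ell^B_e$ if it occurs in $J$. Any other edge costs at most $a_e$ per copy.

For the analysis we fix an optimal solution, of cost OPT. Let $C$ be the set of edges that it traverses once, let $X=C\cup R$, and let $D$ be the set of edges outside $X$ that it traverses twice. All degrees in $C$ are even and $(V,X\cup D)$ is connected. Moreover,

$$\mathrm{OPT}=\alpha+\beta,\qquad\text{where }\ \alpha=a(C)+d(R\setminus C),\quad\beta=d(D).$$

**Theorem 1** *A tour of cost $\mathrm{UB}\le\mathrm{OPT}+2a(C\setminus R)\le3\,\mathrm{OPT}$ can be found in polynomial time.*

*Proof* Let $J$ be an edge set of minimum $\ell^\emptyset$-length with the same odd-degree vertices as $R$. It can be computed in polynomial time [5]. The symmetric difference $C\triangle R$ is a candidate, so $a(R)+\ell^\emptyset(J)\le\alpha$. Let $Y\subseteq E\setminus R$ minimize $d(Y)$ subject to $(V,R\cup Y)$ being connected. Then $d(Y)\le d(C\setminus R)+d(D)\le2a(C\setminus R)+\beta$. Now apply (2) to the tour $R+J+2Y$. □

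*Note 1* Let $R=\emptyset$. A doubled minimum spanning tree for $d$ costs at most $2\alpha+\beta$. The Christofides–Serdyukov tour for $a$ costs at most $(\alpha+\beta)+\frac12(\alpha+2\beta)$. Averaging with weights $\frac13$ and $\frac23$ shows that the better of the two costs at most $\frac53\mathrm{OPT}$.

*Note 2* Some bound on the second price is necessary. If $G$ is cubic, $R=\emptyset$, and $a_e=0$, $d_e=1$ for all $e$, then the tours of cost zero are the Hamiltonian cycles. Deciding whether one exists is NP-complete [8].

## 3 Matchings with penalties on a laminar family

Let $N$ be a set of even size $n\ge4$. For $U\subseteq N$, let $E(U)$ be the edge set of the complete graph on $U$, and put $m=|E(N)|$. Each $e\in E(N)$ has an integer cost $c_e\ge0$. We are also given a laminar family $\mathcal L$ of nonempty proper subsets of $N$ of even size. Each $K\in\mathcal L$ has an integer penalty $w_K\ge0$, and we put $w_U=0$ for $U\notin\mathcal L$.

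A matching $M$ *closes* $K$ if it contains a perfect matching of $K$. Its penalized cost is

$$\Phi(M)=c(M)+\sum_{K\in\mathcal L\text{ closed by }M}w_K .$$

A Hamiltonian cycle $H$ on $N$ splits into two perfect matchings, and no member of $\mathcal L$ is closed by both. One of them therefore satisfies $2\Phi(M)\le c(H)+w(\mathcal L)$. In this section we find a matching that satisfies this inequality without knowing $H$.

As in [14, 22], matchings are represented by the terms of a Pfaffian. We impose the penalty on $K$ by making the cheapest perfect matchings of $K$ cancel each other.

### 3.1 Coordinates and orders

We work in the field of rational functions over $\mathbb F_2$ in variables $z_e$, $e\in E(N)$. Write $z^M=\prod_{e\in M}z_e$, and let $P_U$ be the sum of $z^M$ over the perfect matchings $M$ of $U$. Thus $P_\emptyset=1$, $P_{\{i,j\}}=z_{ij}$, and $P_U\neq0$ exactly when $|U|$ is even. For $e\in E(U)$,

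$$P_U=z_eP_{U-e}+P_U^e, \tag{3}$$

where $U-e$ is $U$ without the ends of $e$, and $P_U^e$ is the sum over the matchings that avoid $e$.

Let $K_1,\dots,K_s$ be the maximal members of $\mathcal L$ properly contained in $U$. An edge of $E(U)$ is *outer* if it lies in no $E(K_i)$. Then

$$P_U=\sum_I z^I\prod_{i=1}^sP_{K_i\setminus V(I)}, \tag{4}$$

where $I$ runs over the matchings of outer edges whose vertex set $V(I)$ contains $U\setminus\bigcup_iK_i$.

A system of *coordinates* is a family $(u_e)_{e\in E(N)}$ of algebraically independent generators of the field. Each $u_e$ will have an integer weight $\gamma_e\ge0$. The *order* $\nu(p)$ of a polynomial $p$ in these coordinates is the least weighted degree of its terms. We put $\nu(0)=\infty$ and $\nu(p/p')=\nu(p)-\nu(p')$. The order of a product is the sum of the orders, and the order of a sum is at least their minimum. Clearing denominators gives the following rule:

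(∗) Consider a sum of distinct monomials in some of the coordinates, with coefficients that depend only on the other coordinates. Its order is the least order of a summand.

Write $\partial_e=\partial/\partial u_e$. Every rational function $p$ satisfies

$$\nu(\partial_ep)\ge\nu(p)-\gamma_e . \tag{5}$$

This is clear for polynomials and follows in general from the quotient rule.

A *shift* replaces one coordinate $u_e$ by $u_e+g$, where $g$ is a rational function of the others. The result is again a system of coordinates.

**Theorem 2** *The operator $\mathcal D=\prod_{e\in E(N)}\partial_e$ is unchanged by a shift.*

*Proof* Let $\partial'_f$ be the derivatives in the new coordinates. The chain rule gives $\partial_e=\partial'_e$ and $\partial_f=\partial'_f+(\partial_fg)\partial_e$ for $f\ne e$. Hence $\partial_f$ and $\partial'_f$ agree on the kernel of $\partial_e$. They preserve this kernel, because they commute with $\partial_e$.

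In characteristic two, $\partial_e^2$ is a derivation. It vanishes on the coordinates, so it is zero. Thus $\partial_ep$ lies in the kernel of $\partial_e$ for every $p$. Applying $\partial_e$ first in both products proves the theorem. □

### 3.2 Imposing the penalties

We start with $u_e=z_e$ and $\gamma_e=c_e$ for all $e$, and process the members of $\mathcal L$ by nondecreasing size. Each member $K$ receives a *pivot* in $E(K)$. At any stage, the maximal processed members are called *top sets*. An edge is *free* if it is the pivot of a top set or lies inside no processed member.

To process $K$, choose as its pivot the first free edge $e\in E(K)$, in a fixed ordering of the edges, such that

$$\gamma_e+\nu(P_{K-e})=\nu(P_K). \tag{6}$$

Then replace $u_e$ by $P_K/P_{K-e}$ and $\gamma_e$ by $\gamma_e+w_K$. This is an augmentation of a valuation in the sense of MacLane [15].

For example, let $K=\{1,2,3,4\}$ be processed first, with all costs zero and pivot $12$. Afterwards

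$$z_{12}=u_{12}+(z_{13}z_{24}+z_{14}z_{23})/z_{34}.$$

Every $z_e$ still has order zero, but $P_K=z_{34}u_{12}$ has order $w_K$.

**Theorem 3** *A pivot always exists, and the change of coordinates is a shift. Processing $K$ increases $\nu(P_K)$ by exactly $w_K$. For every even set $U\subseteq N$, it increases $\nu(P_U)$ by an amount between $0$ and $w_K$. The following properties hold at every stage:*

(a) *If $e$ lies inside no processed member, then $u_e=z_e$.*

(b) *If $K'$ is a top set, then $(u_f)_{f\in E(K')}$ and $(z_f)_{f\in E(K')}$ generate the same field.*

(c) *If $e$ is free, then neither $z_e+u_e$ nor any $z_f$ with $f\ne e$ depends on $u_e$.*

*Proof* Properties (a)–(c) hold initially. Assume that they hold just before $K$ is processed. By (c) and (3), every $P_U$ is an affine function of the coordinate $u_e$ of any free edge $e$. If $e\in E(U)$, the coefficient of $u_e$ is $P_{U-e}$.

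Consider (4) for $U=K$. The sets $K_i$ are top sets, and the outer edges lie inside no processed member. By (a), (b) and (∗), $\nu(P_K)$ is the least order of a summand. There are two cases.

(1) The least order is attained by some $I\ne\emptyset$. Take $e\in I$. This edge is free, and $u_eP_{K-e}$ consists of the summands that contain $z_e$. By (∗), it has order $\nu(P_K)$, which is (6).

(2) The least order is attained only by $I=\emptyset$. Then $s\ge1$ and $P_K=\Pi+Q$, where $\Pi=\prod_iP_{K_i}$ and $\nu(Q)>\nu(\Pi)$. Let $e$ be the pivot of $K_1$. Since $P_{K_1}=u_eP_{K_1-e}$, the product $\Pi$ is $u_e$ times a function that does not depend on $u_e$. Therefore

$$u_eP_{K-e}=u_e\partial_eP_K=\Pi+u_e\partial_eQ .$$

By (5), this has order $\nu(\Pi)=\nu(P_K)$, and again (6) holds.

Now let $e$ be the chosen pivot. We can write $P_K=P_{K-e}(u_e+g)$, where $g$ does not depend on $u_e$. The new coordinate is $u'_e=u_e+g$, so the change is a shift. By (6) and (∗), $\nu(g)\ge\gamma_e$.

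Let $\nu'$ be the new order. It agrees with $\nu$ on functions of the coordinates other than $u_e$. Hence $\nu'(P_K)=\nu(P_{K-e})+\gamma_e+w_K=\nu(P_K)+w_K$. For an even set $U$, write $P_U=p_1u_e+p_0=p_1u'_e+(p_1g+p_0)$. By (∗),

$$\nu(P_U)=\min\{\nu(p_1)+\gamma_e,\ \nu(p_0)\},\qquad
\nu'(P_U)=\min\{\nu(p_1)+\gamma_e+w_K,\ \nu(p_1g+p_0)\}.$$

If $\nu(p_0)<\nu(p_1)+\gamma_e$, both values equal $\nu(p_0)$. Otherwise $\nu(P_U)=\nu(p_1)+\gamma_e\le\nu(p_1g+p_0)$, and the increase lies between $0$ and $w_K$.

Finally, (a) and (b) show that $g$ depends only on coordinates indexed by $E(K)$. Hence (a) and (b) are preserved, and so is (c) for the free edges outside $E(K)$. The only free edge left in $E(K)$ is $e$. The expressions for the $z_f$ with $f\neq e$ have not changed, and $z_e+u'_e=P_K^e/P_{K-e}$ is a function of these $z_f$. So (c) holds for $e$. □

In particular, $\nu(z_e)\ge c_e$ at every stage.

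**Theorem 4** *After all the members of $\mathcal L$ have been processed, $2\nu(P_N)\le c(H)+w(\mathcal L)$ for every Hamiltonian cycle $H$ on $N$.*

*Proof* Choose an edge $h\in H$ that lies inside no member of $\mathcal L$. If $\mathcal L\ne\emptyset$, any edge of $H$ that leaves a maximal member will do. Put $Q_1=z_hP_{N-h}$ and $Q_2=P_N^h$. By Theorem 3(a), (c) and rule (∗),

$$\nu(P_N)=\min\{\nu(Q_1),\nu(Q_2)\}.$$

Consider the polynomial

$$\Theta=Q_1Q_2\prod_{e\notin H}z_e=\sum_{M_1\ni h,\ M_2\not\ni h}z^{M_1}z^{M_2}\prod_{e\notin H}z_e,$$

where $M_1$ and $M_2$ are perfect matchings of $N$. We compute $\mathcal D\Theta$ in the original coordinates. In characteristic two, $\mathcal D$ annihilates every monomial that has an even exponent, zero included. All the exponents of a summand are odd if and only if $M_1\triangle M_2=H$. Since $H$ is a Hamiltonian cycle and $h\in M_1$, exactly one pair has this property. Its summand is $\prod_ez_e$. Therefore $\mathcal D\Theta=1$.

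By Theorem 2, the same equation holds in the final coordinates. Their weights add up to $c(E(N))+w(\mathcal L)$. Applying (5) once for each coordinate gives

$$0=\nu(\mathcal D\Theta)\ge\nu(\Theta)-c(E(N))-w(\mathcal L).$$

On the other hand, $\nu(\Theta)\ge\nu(Q_1)+\nu(Q_2)+c(E(N)\setminus H)$. Hence $\nu(Q_1)+\nu(Q_2)\le c(H)+w(\mathcal L)$. □

*Note 3* The operator $\mathcal D$ is a form of the Cartier operator. The last step of the proof is an elementary instance of the link between Frobenius splitting and log canonicity [6, 9]. Cancellation in characteristic two was used for Hamiltonian cycles, in a different way, by Björklund [2].

### 3.3 Finding the matching

Let $q$ be a power of two. For a power series in $t$ over $\mathbb F_q$, let $\operatorname{ord}$ denote its lowest exponent. We now substitute such a series $\zeta_e$ for each $z_e$.

**Theorem 5** *Suppose that $\operatorname{ord}\zeta_e\ge c_e$ for all $e$ and that $P_U(\zeta)\ne0$. For every $K\in\mathcal L$ with $K\subsetneq U$, let a perfect matching $M_K$ of $K$ be given with $\Phi(M_K)\le\operatorname{ord}P_K(\zeta)$. Then a perfect matching $M$ of $U$ with*

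$$\Phi(M)\le\operatorname{ord}P_U(\zeta)+w_U$$

*can be found by evaluating at $\zeta$ the perfect matching polynomials of polynomially many subgraphs.*

*Proof* We use induction on $|U|$, the case $U=\emptyset$ being trivial. Start with the sum $P_U(\zeta)$ and scan the outer edges of $U$. At each edge, split the current sum into the matchings that contain the edge and those that do not, and keep a part of least order. The order never increases. Each part is a monomial times the perfect matching polynomial of a subgraph.

At the end we have one summand of (4). With $U_i=K_i\setminus V(I)$, it satisfies

$$c(I)+\sum_i\operatorname{ord}P_{U_i}(\zeta)\le\operatorname{ord}P_U(\zeta).$$

For each $i$ we obtain a perfect matching $M_i$ of $U_i$ with $\Phi(M_i)\le\operatorname{ord}P_{U_i}(\zeta)$. It is the given one if $U_i\in\mathcal L$, and it comes from the induction hypothesis otherwise.

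Put $M=I\cup\bigcup_iM_i$. Any member of $\mathcal L$ closed by $M$, other than $U$, lies in some $K_i$ and is closed by $M_i$. Hence $\Phi(M)=c(I)+\sum_i\Phi(M_i)+w_U$. The nonempty sets met in the recursion are distinct and form a laminar family, so there are at most $2n$ of them. □

**Theorem 6** *There is a randomized algorithm, polynomial in $n$ and $\Lambda=c(E(N))+w(\mathcal L)$, that returns a perfect matching $M$ of $N$. With probability at least $1/2$,*

$$\Phi(M)\le\tfrac12\big(c(H)+w(\mathcal L)\big)\quad\text{for every Hamiltonian cycle }H\text{ on }N.$$

*Proof* We simulate Sect. 3.2 at a random point. Draw independent uniform elements $r_e\in\mathbb F_q$, and put $\gamma_e=c_e$ and $\zeta_e=r_et^{c_e}$. For each $K\in\mathcal L$, in the order used in Sect. 3.2, do the following.

1. Compute and store $M_K$ by Theorem 5 with $U=K$.
2. Choose the pivot $e$ by (6), using orders of values at $\zeta$ in place of $\nu$.
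3. Add $w_K$ to $\gamma_e$, draw a new $r_e$, and put $\zeta_e=r_et^{\gamma_e}+P_K^e(\zeta)/P_{K-e}(\zeta)$.

Finally, apply Theorem 5 with $U=N$. If some step cannot be carried out, return any perfect matching.

*Probability.* Write a nonzero rational function in lowest terms in the current coordinates. Call it *regular* if the parts of least weighted degree of its numerator and of its denominator are both nonzero at $r$. The substitution $u_e=r_et^{\gamma_e}$ turns a regular function $p$ into a series of order $\nu(p)$.

The construction of Sect. 3.2 is deterministic. Couple it with the random draws by resampling $r_e$ at each of its pivots. At each stage $r$ is then uniform in $\mathbb F_q^m$. Consider the event that, at every stage, all the $z_e$, all the $P_K$ with $K\in\mathcal L\cup\{N\}$, and all the $P_{K-e}$ with $e\in E(K)$ are regular. These are polynomially many conditions.

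Suppose that the numerators and denominators of all the $z_e$ have degree at most $\Delta$ in the current coordinates. For a multilinear polynomial in the $z_e$, the corresponding bound is $m\Delta$. A step changes only the expression of the pivot variable, which becomes $u'_e+P_K^e/P_{K-e}$. So the new bound is $2m\Delta+1\le3m\Delta$. Since $|\mathcal L|\le2n$, all the degrees involved are at most $(3m)^{2n+1}$.

A nonzero polynomial of degree $k$ vanishes at a uniform point of $\mathbb F_q^m$ with probability at most $k/q$ [19]. Hence we can choose $q$, with $\log q$ polynomial in $n$, so that the event has probability at least $1/2$. Assume from now on that it occurs.

*Correctness.* By induction, the algorithm chooses the pivots of Sect. 3.2, and $\zeta$ is the value of $z$ at $u_e=r_et^{\gamma_e}$. Indeed, Step 3 evaluates the new expression of the pivot variable, and the other expressions do not change by Theorem 3(c).

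Step 1 gives $\Phi(M_K)\le\nu(P_K)+w_K$. By Theorem 3, the right-hand side is the order of $P_K$ after $K$ is processed, and this order never decreases later. Also $\operatorname{ord}\zeta_e=\nu(z_e)\ge c_e$ throughout. Thus the hypotheses of Theorem 5 hold at every call. Since $N\notin\mathcal L$, the last call gives $\Phi(M)\le\nu(P_N)$, and Theorem 4 applies.

*Running time.* By Theorem 3, $\nu(P_U)\le\Lambda$ for every even set $U$ at every stage. Therefore the algorithm only needs to identify orders that are at most $\Lambda$. Each division in Step 3 has a power series as its quotient and loses at most $\Lambda$ terms of precision. So it is enough to start with series truncated modulo $t^{(2n+1)\Lambda+1}$.

In characteristic two, the perfect matching polynomial of a graph is the Pfaffian of its matrix of edge variables. Its value at polynomial entries is the unique square root of a determinant over $\mathbb F_q[t]$, which can be computed in polynomial time. □

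## 4 From matchings to tours

We now return to the CSPP. A family of spanning trees will determine which edges are paid in full in advance and which sets are penalized.

### 4.1 Rented and bought edges

Let $\lambda\in[\frac34,1]$. Give each edge of $G$ a *rented* copy of weight $a_e$ and a *bought* copy of weight $\lambda d_e$. Sort the copies by weight. In a tie, rented copies precede bought ones, and copies of the same kind follow a fixed ordering of $E$.

For $Y\subseteq E$, run Kruskal's algorithm starting from $(V,Y)$. A copy is selected exactly when its ends are not connected by $Y$ and the earlier copies. Let $F_\lambda(Y)$ and $B_\lambda(Y)$ be the sets of edges whose rented and bought copies, respectively, are selected. Then

$$h_Y(\lambda)=a(F_\lambda(Y))+\lambda\,d(B_\lambda(Y))$$

is the least weight of a set of copies that makes $(V,Y)$ connected.

The sorted list changes only when $\lambda$ is a ratio $a_e/d_f$. These ratios divide $[\frac34,1]$ into at most $|E|^2+1$ open intervals. The function $h_Y$ is continuous, and on each interval it is linear with slope $d(B_\lambda(Y))\ge0$.

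**Theorem 7** *For all $\lambda\in[\frac34,1]$ we have $B_\lambda(X)\subseteq B_\lambda(R)\subseteq B_{3/4}(R)$. Moreover,*

$$h_X(1)+4\int_{3/4}^1a(F_\lambda(X))\,d\lambda\le\tfrac32\beta. \tag{7}$$

*Proof* The first inclusion follows from the selection rule, since $R\subseteq X$. The second holds because the set of copies that precede a given bought copy can only grow with $\lambda$.

Write $h=h_X$. On each interval, $a(F_\lambda(X))=h(\lambda)-\lambda h'(\lambda)$. We also have

$$h(1)=h(\tfrac34)+\int_{3/4}^1h'(\lambda)\,d\lambda,\qquad
4\int_{3/4}^1h(\lambda)\,d\lambda=h(\tfrac34)+4\int_{3/4}^1(1-\lambda)h'(\lambda)\,d\lambda .$$

The left-hand side of (7) is therefore

$$2h(\tfrac34)+\int_{3/4}^1(5-8\lambda)h'(\lambda)\,d\lambda\le2h(\tfrac34).$$

The bought copies of $D$ make $(V,X)$ connected, so $h(\frac34)\le\frac34\beta$. □

### 4.2 The matching instance

Put $F=F_{3/4}(R)$ and $Z=B_{3/4}(R)$. The edges of $Z$ form a spanning tree on the components of $(V,R\cup F)$. Fix $\lambda$ and let $B=B_\lambda(R)$, which is a subset of $Z$.

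Let $N$ contain one copy of each vertex of odd degree in $R\cup F$ and two copies of every other vertex. Then $|N|$ is even and at least 4. The cost $c_{ij}$ is the $\ell^B$-distance in $G$ between the vertices represented by $i$ and $j$.

For $\theta\ge0$, let $\mathcal P_\theta$ be the family of those components of

$$\big(V,\ R\cup F\cup B\cup\{e\in Z:d_e\le\theta\}\big)$$

that do not contain the depot. We identify each component with the set of copies of its vertices. This set has even size, because it is a union of components of $R\cup F$. The family $\mathcal L=\bigcup_\theta\mathcal P_\theta$ is laminar and has at most $2|V|$ members.

Let $w_K$ be half the length of the interval $\{\theta:K\in\mathcal P_\theta\}$. Since $|\mathcal P_\theta|$ is the number of edges $e\in Z\setminus B$ with $d_e>\theta$,

$$w(\mathcal L)=\tfrac12\,d(Z\setminus B). \tag{8}$$

The numbers $c$ and $w$ are rational, and will be rounded in Sect. 5.

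**Theorem 8** *The instance above has the following properties.*

(a) *Any perfect matching $M$ of $N$ can be turned in polynomial time into a tour of cost at most*
$$a(R)+a(F)+d(B)+w(\mathcal L)+\Phi(M).$$

(b) *Some Hamiltonian cycle $H$ on $N$ satisfies $c(H)\le\alpha+2a(F_\lambda(X))$.*

*Proof* (a) Let $J$ be the sum of $\ell^B$-shortest paths joining the pairs in $M$. All degrees in $W=R+F+J+2B$ are even. Starting from $(V,W)$, run Kruskal's algorithm on $Z\setminus B$ with weights $d$, and let $Y$ be the selected set. Then $W+2Y$ is a tour. By (2), it costs at most $a(R)+a(F)+c(M)+d(B)+d(Y)$.

The number of edges of $Y$ with $d_e>\theta$ equals the number of components of $(V,W\cup\{e\in Z:d_e\le\theta\})$ that avoid the depot. Each of these components is a union of members of $\mathcal P_\theta$. If it is a single member, no path of $J$ leaves it, so $M$ closes it. Let $k_\theta$ be the number of members of $\mathcal P_\theta$ closed by $M$. There are thus at most $\frac12(|\mathcal P_\theta|+k_\theta)$ such components, and

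$$d(Y)\le\int_0^\infty\tfrac12\big(|\mathcal P_\theta|+k_\theta\big)\,d\theta=w(\mathcal L)+\Phi(M)-c(M).$$

(b) Consider the multiset $C+2(R\setminus C)+2F_\lambda(X)+2B$. Its degrees are even. It connects $V$ because $B\supseteq B_\lambda(X)$. We have $\ell^B\le a$ everywhere, $\ell^B=0$ on $B$, and $2\ell^B_e=2(d_e-a_e)\le d_e$ on $R$. Hence its $\ell^B$-length is at most $\alpha+2a(F_\lambda(X))$. Shortcutting an Euler tour of it gives $H$. □

## 5 Approximation algorithm for the CSPP

The algorithm consists of the following steps.

1. Compute the tour of Theorem 1, of cost UB. If $\mathrm{UB}=0$, return it. Otherwise put $\eta=\mathrm{UB}/(36|V||E|)$.
2. For one value of $\lambda$ in each open interval of Sect. 4.1, build the matching instance of Sect. 4.2.
3. For each instance, apply Theorem 6 with costs $\lfloor c_e/\eta\rfloor$ and penalties $\lfloor w_K/\eta\rfloor$. Turn the matching into a tour by Theorem 8(a).
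4. Return the cheapest tour found in Steps 1 and 3.

**Theorem 9** *For every CSPP instance, that is, whenever (1) holds, the algorithm runs in polynomial time and returns a tour that visits all the vertices and traverses $R$. With probability at least $1/2$, its cost is at most $\frac32\mathrm{OPT}$.*

*Proof* The edges of the optimal tour connect $V$ and have total $a$-length at most OPT. Hence every $c_{ij}$ is at most OPT, and so is $h_R(\frac34)$. By (8), $w(\mathcal L)\le\frac12d(Z)\le\frac23h_R(\frac34)\le\mathrm{OPT}$. Since $\mathrm{OPT}\le\mathrm{UB}$, the rounded numbers are at most $36|V||E|$, and the running time is polynomial.

If $a(C\setminus R)\le\mathrm{OPT}/4$, the tour of Step 1 has the required cost by Theorem 1. Otherwise there is an edge $e^*\in C\setminus R$ with $a_{e^*}\ge\mathrm{OPT}/(4|E|)$. A matching has at most $|V|$ edges and closes at most $2|V|$ sets. So rounding understates its penalized cost by at most

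$$3|V|\eta=\frac{\mathrm{UB}}{12|E|}\le\frac{\mathrm{OPT}}{4|E|}\le a_{e^*}.$$

Fix $\lambda$ in one of the open intervals. By Theorems 6 and 8(b), with probability at least $1/2$ the matching found for this interval satisfies

$$\Phi(M)\le\tfrac12\alpha+a(F_\lambda(X))+\tfrac12w(\mathcal L)+a_{e^*}.$$

By (8),

$$a(F)+d(B)+\tfrac32w(\mathcal L)=a(F)+\tfrac34d(Z)+\tfrac14d(B)=h_R(\tfrac34)+\tfrac14h_R'(\lambda).$$

Theorem 8(a) then bounds the cost of the corresponding tour by

$$\Psi(\lambda)=a(R)+h_R(\tfrac34)+\tfrac14h'_R(\lambda)+\tfrac12\alpha+a(F_\lambda(X))+a_{e^*}.$$

The function $\Psi$ is constant on each interval. Its average over $[\frac34,1]$ is

$$\overline\Psi=a(R)+h_R(1)+a_{e^*}+\tfrac12\alpha+4\int_{3/4}^1a(F_\lambda(X))\,d\lambda .$$

All degrees in $C$ are even, so $e^*$ lies on a cycle of $C$. Hence $X\setminus\{e^*\}$ has the same components as $X$. The rented copies of $(C\setminus R)\setminus\{e^*\}$, together with the copies selected for $X$ at $\lambda=1$, therefore make $(V,R)$ connected. This gives

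$$a(R)+h_R(1)+a_{e^*}\le a(X)+h_X(1)\le\alpha+h_X(1).$$

By (7), $\overline\Psi\le\frac32\alpha+\frac32\beta=\frac32\mathrm{OPT}$. Some interval has $\Psi\le\overline\Psi$, and the call for that interval succeeds with probability at least $1/2$. □

Keeping the best of $k$ independent runs reduces the failure probability to $2^{-k}$.

## 6 Conclusions

We have shown that the ratio 3/2 for spanning tours with required edges can be attained, by a randomized algorithm, for all nondecreasing concave traversal costs. Any better constant would also apply to the metric TSP. The proof rests on a parity correction that is charged only half of the penalties of an arbitrary laminar family. This result does not depend on the origin of the family and may be useful for other routing problems.

Several questions remain open. We do not know whether Theorem 6 can be derandomized, or whether the Hamiltonian cycle in it can be replaced by a point of the subtour relaxation. Nor have we obtained a ratio below 3/2, as is known for linear costs [11, 13]. Finally, the MBCPP allows vertices to be skipped. With that freedom the concave problem contains the Steiner tree problem, and our analysis does not cover it.

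## References

1. Alimi, M.: Prize-collecting TSP below 3/2. arXiv:2612.37730 (2026)
2. Björklund, A.: Determinant sums for undirected Hamiltonicity. SIAM J. Comput. **43**, 280–299 (2014)
3. Christofides, N.: Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, Graduate School of Industrial Administration, Carnegie-Mellon University (1976)
4. Corberán, Á., Plana, I., Rodríguez-Chía, A.M., Sanchis, J.M.: A branch-and-cut algorithm for the maximum benefit Chinese postman problem. Math. Program. **141**, 21–48 (2013)
5. Edmonds, J., Johnson, E.L.: Matching, Euler tours and the Chinese postman. Math. Program. **5**, 88–124 (1973)
6. Fedder, R.: F-purity and rational singularity. Trans. Am. Math. Soc. **278**, 461–480 (1983)
7. Frederickson, G.N.: Approximation algorithms for some postman problems. J. ACM **26**, 538–554 (1979)
8. Garey, M.R., Johnson, D.S., Tarjan, R.E.: The planar Hamiltonian circuit problem is NP-complete. SIAM J. Comput. **5**, 704–714 (1976)
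9. Hara, N., Watanabe, K.-i.: F-regular and F-pure rings vs. log terminal and log canonical singularities. J. Algebraic Geom. **11**, 363–392 (2002)
10. Jansen, K.: An approximation algorithm for the general routing problem. Inf. Process. Lett. **41**, 333–339 (1992)
11. Karlin, A.R., Klein, N., Oveis Gharan, S.: A (slightly) improved approximation algorithm for metric TSP. In: Proceedings of STOC 2021, pp. 32–45 (2021)
12. Li, H.: The integrality gap for Path TSP is 3/2. arXiv:2612.22861 (2026)
13. Li, H., Li, J., Li, W., Xie, R., Yang, X.: Approximating the rural postman problem below 3/2. arXiv:2608.27607 (2026)
14. Lovász, L.: On determinants, matchings, and random algorithms. In: Fundamentals of Computation Theory, pp. 565–574. Akademie-Verlag, Berlin (1979)
15. MacLane, S.: A construction for absolute values in polynomial rings. Trans. Am. Math. Soc. **40**, 363–395 (1936)
16. Malandraki, C., Daskin, M.S.: The maximum benefit Chinese postman problem and the maximum benefit traveling salesman problem. Eur. J. Oper. Res. **65**, 218–234 (1993)
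17. Matsuura, S., Takazawa, K.: An improved heuristic algorithm for the maximum benefit Chinese postman problem. RAIRO Oper. Res. **56**, 1283–1291 (2022)
18. Pearn, W.L., Wang, K.H.: On the maximum benefit Chinese postman problem. Omega **31**, 269–273 (2003)
19. Schwartz, J.T.: Fast probabilistic algorithms for verification of polynomial identities. J. ACM **27**, 701–717 (1980)
20. Sebő, A., van Zuylen, A.: The salesman's improved paths through forests. J. ACM **66**, article 28 (2019)
21. Serdyukov, A.I.: On some extremal walks in graphs (in Russian). Upravlyaemye Sistemy **17**, 76–79 (1978)
22. Tutte, W.T.: The factorization of linear graphs. J. Lond. Math. Soc. **22**, 107–111 (1947)
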